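# A Short Saddle-Point Proof of the Chen–He–Zhang Robust Portfolio Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, He and Zhang found in closed form the portfolios that minimize the worst-case lower partial moment of order 0, 1 or 2, given the mean and the positive definite covariance matrix of the returns. In their model the budget equation is the only constraint, and the assets do not all have the same mean. We give a short, self-contained proof of this theorem. It uses one family of distributions, under which all assets earn the same return with a certain probability. No portfolio can avoid that event, and an explicit portfolio suffers no other shortfall. The proof needs no projection theorem, no minimization along the efficient frontier, and no differentiation. Under the same assumptions, it also covers every real order between 0 and 2, recovers their Conditional Value-at-Risk (CVaR) solution, and corrects the Value-at-Risk (VaR) formula in their preprint.

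**Keywords:** Robust portfolio selection, lower partial moment, saddle point, Chebyshev inequality.

## 1 Introduction

An investor who trusts only the first two moments of the asset returns may judge each portfolio by the worst distribution having those moments. The idea goes back to Roy [13], who used a Chebyshev bound to control the chance of missing a target return. Chen, He and Zhang [4] solved the resulting minimax problem for the *lower partial moments*

$$\mathrm{LPM}_m(r)=\mathsf E[(r-X)_+^m],\qquad m=0,1,2,$$

where $X$ is the portfolio return and $r$ is the target. This is their Theorem 2.5, the central result of their single-stage analysis and the basis of their multi-stage solution. Their Theorem 2.9 is its companion for CVaR and VaR. (All numbers refer to the preprint of July 17, 2010. We do not treat the later sections of [4].)

The proof in [4] has four steps. The projection property of Popescu [11] reduces the inner problem to one dimension. Three separate sharp inequalities, including those of Cantelli [3] and Scarf [14], then evaluate it. A quadratic program reduces the outer problem to the efficient frontier. Finally, a different function is minimized along the frontier for each risk measure. Later treatments known to us also start by computing the worst-case risk of an arbitrary portfolio. Li [9] does so for law invariant coherent risk measures, and Kuhn, Shafiee and Wiesemann [8] give a streamlined account of VaR and CVaR. Recently, Cai and Song [2] solved an index tracking version of the cases $m=1,2$, again through the scalar bounds and the frontier.

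We avoid that computation altogether. If all assets earn the same return $u$, then so does every portfolio. A distribution with an atom at such a point therefore gives a lower bound for all portfolios at once. The matching upper bound is needed for only one portfolio, and it follows from a second moment. The four steps are thus replaced by one check of a mean and a covariance, three pointwise inequalities, and a quadratic equation.

The ingredients are classical. A distribution with one atom and its remaining mass on a hyperplane is the extremal construction for the multivariate Chebyshev inequality of Marshall and Olkin [10]; see also Bertsimas and Popescu [1]. Bounding a loss by a square is the device behind the inequalities of Cantelli and Scarf, and our portfolios are the tangency portfolios familiar from Roy's work. What we add is to place the atom on the line of equal returns and to choose its position so that the two bounds meet. We have not found this argument in the literature.

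Subsection 2.1 constructs the distributions and Subsection 2.2 proves the main theorem. Subsection 2.3 treats CVaR and VaR, with the proof in Appendix A.

## 2 Robust Portfolio Selection by a Saddle Point

We write $\xi\sim(\mu,\Gamma)$ if the random vector $\xi\in\Re^n$ has mean $\mu$ and covariance matrix $\Gamma$. A *portfolio* is any $x\in\Re^n$ with $x^{\mathrm T}e=1$, where $e=(1,\dots,1)^{\mathrm T}$. Throughout, $\Gamma\succ0$ and $\mu$ is not a multiple of $e$. The latter condition is implicit in [4], since it is needed to define

$$c_0=e^{\mathrm T}\Gamma^{-1}e,\quad c_1=e^{\mathrm T}\Gamma^{-1}\mu,\quad c_2=\mu^{\mathrm T}\Gamma^{-1}\mu,\qquad b_i=\frac{c_i}{c_0c_2-c_1^2}\quad(i=0,1,2).$$

We use the abbreviations

$$\rho=\frac{b_1}{b_0}=\frac{c_1}{c_0},\qquad p=\frac{b_0}{b_0+1},\qquad \tau^2=\frac1{p\,c_0},$$

and

$$x(s)=(\Gamma^{-1}\mu\ \ \Gamma^{-1}e)\begin{pmatrix}b_0&-b_1\\-b_1&b_2\end{pmatrix}\begin{pmatrix}s\\1\end{pmatrix}.$$

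The $2\times2$ matrix here is the inverse of $\left(\begin{smallmatrix}c_2&c_1\\c_1&c_0\end{smallmatrix}\right)$. Hence $x(s)$ is the only portfolio with mean $s$ in the span of $\Gamma^{-1}\mu$ and $\Gamma^{-1}e$. We use no other property of it.

### 2.1 Distributions with a Common Crash

For a parameter $y\ge0$, put

$$u=\rho-y,\qquad g=\mu-ue,\qquad H=g^{\mathrm T}\Gamma^{-1}g=\frac1{b_0}+c_0y^2,\qquad \pi=\frac1{1+H}=\frac1{c_0(y^2+\tau^2)}.$$

As $y$ increases from $0$ to $\infty$, $\pi$ decreases strictly from $p$ to $0$. Note that $e^{\mathrm T}\Gamma^{-1}g=c_0y$. For $y>0$ we may therefore define a portfolio $x_y$, together with a positive number $w$, by

$$x_y=\frac{\Gamma^{-1}g}{c_0y},\qquad w=\frac{1+H}{c_0y}=y+\frac{\tau^2}{y}.$$

The mean of $x_y$ is $u+H/(c_0y)=\rho+1/(b_0c_0y)$, so

$$x_y=x\Big(\rho+\frac{\tau^2/y}{b_0+1}\Big).\tag{2.1}$$

**Lemma 2.1.**

*(a) For every $y\ge0$ there is a $\xi_y\sim(\mu,\Gamma)$ that equals $ue$ on an event $C$ of probability $\pi$. On $C$, every portfolio returns $u$.*

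*(b) Let $y>0$. For any $\xi\sim(\mu,\Gamma)$, define $Z$ by $x_y^{\mathrm T}\xi=u+w(1-Z)$. Then $\mathsf E[Z^2]=\pi$.*

*Proof.* By the Cauchy–Schwarz inequality, $R=\Gamma-gg^{\mathrm T}/H$ is positive semidefinite, and its kernel is spanned by $\Gamma^{-1}g$. Let $\xi_y=ue$ on an event $C$ of probability $\pi$. Conditionally on the complement of $C$, let

$$\xi_y-ue\ \text{ be normal with mean }\ \frac g{1-\pi}\ \text{ and covariance matrix }\ \frac R{1-\pi}.$$

Then $\mathsf E[\xi_y-ue]=g$. Since $1/(1-\pi)=1+1/H$,

$$\mathsf E[(\xi_y-ue)(\xi_y-ue)^{\mathrm T}]=R+\frac{gg^{\mathrm T}}{1-\pi}=\Gamma+gg^{\mathrm T}.$$

This proves (a).

Off $C$, the variable $x_y^{\mathrm T}\xi_y-u$ has variance zero and mean $H/(c_0y(1-\pi))=w$. Thus $Z=\mathbf 1_C$ almost surely when $\xi=\xi_y$. As $\mathsf E[Z^2]$ depends only on the first two moments of $\xi$, part (b) follows. □

### 2.2 The Lower Partial Moments

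Fix a target $r\in\Re$. Let $\ell(z)=(r-z)_+^m$, which for $m=0$ means $\mathbf 1_{\{z\le r\}}$, as in [4]. The problem is to find

$$v(RP_m)=\inf_{x^{\mathrm T}e=1}\ \sup_{\xi\sim(\mu,\Gamma)}\mathsf E[\ell(x^{\mathrm T}\xi)].$$

**Theorem 2.2** (Chen, He and Zhang [4, Theorem 2.5]). *Suppose that $\Gamma\succ0$ and that $\mu$ is not a multiple of $e$. Let $d=r-\rho$. The optimal values and optimal portfolios $x^*$ are as follows.*

*(a) If $d<0$, then*

$$v(RP_0)=\frac1{1+(\mu-re)^{\mathrm T}\Gamma^{-1}(\mu-re)},\qquad x^*=\frac{\Gamma^{-1}(\mu-re)}{c_1-rc_0}.$$

*If $d\ge0$, then $v(RP_0)=p$.*

*(b)*

$$v(RP_1)=\frac p2\Big(d+\sqrt{d^2+\tau^2}\Big),\qquad x^*=x\Big(\rho+\frac{d+\sqrt{d^2+\tau^2}}{b_0+1}\Big).$$

*(c)*

$$v(RP_2)=p\,(d_+)^2+\frac1{c_0},\qquad x^*=x\Big(\rho+\frac{d_+}{b_0+1}\Big).$$

These become the expressions in [4] on substituting $b_0d=b_0r-b_1$ and $b_0^2\tau^2=(b_0b_2-b_1^2)(b_0+1)$. At $d=0$ the two values in (a) agree. That point is assigned to the first case in [4], but the portfolio formula then has a zero denominator.

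*Proof.* Suppose that $y>0$ satisfies $r=u+mw/2$, that is,

$$2d=m\,\frac{\tau^2}{y}-(2-m)\,y.\tag{2.2}$$

Then $r-x_y^{\mathrm T}\xi=w(Z-1+m/2)$. For $m=0,1,2$, the ratio $\ell(x_y^{\mathrm T}\xi)/\ell(u)$ is therefore

$$\mathbf 1_{\{Z\ge1\}},\qquad (2Z-1)_+,\qquad (Z_+)^2,$$

respectively, and each of these is at most $Z^2$. By Lemma 2.1, for every $\xi\sim(\mu,\Gamma)$ and every portfolio $x$,

$$\mathsf E[\ell(x_y^{\mathrm T}\xi)]\ \le\ \pi\,\ell(u)\ \le\ \mathsf E[\ell(x^{\mathrm T}\xi_y)].\tag{2.3}$$

So $x_y$ is optimal and the value is $\pi\ell(u)$. We now solve (2.2), using $\pi w=1/(c_0y)$ for the value and (2.1) for the portfolio.

- For $m=0$ and $d<0$, we get $y=-d$. Thus $u=r$, and the value is $\pi$.
- For $m=1$, we get $y=\sqrt{d^2+\tau^2}-d$ and $\tau^2/y=d+\sqrt{d^2+\tau^2}$. The value is $\pi w/2=(p/2)\,\tau^2/y$.
- For $m=2$ and $d>0$, we get $\tau^2/y=d$. The value is $\pi w^2=(1+\tau^2/y^2)/c_0=1/c_0+pd^2$.

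These are the stated formulas. The two remaining cases correspond to the ends of the range of $y$.

Let $m=0$ and $d\ge0$. Lemma 2.1(a) with $y=0$ gives $v(RP_0)\ge p$. As $y\downarrow0$ we have $w\to\infty$, so Lemma 2.1(b) and Markov's inequality give, for small $y$,

$$\mathrm{Prob}\{x_y^{\mathrm T}\xi\le r\}=\mathrm{Prob}\Big\{Z\ge1-\frac{d+y}{w}\Big\}\le\frac{\pi}{(1-(d+y)/w)^2}\longrightarrow p.$$

Let $m=2$ and $d\le0$. The portfolio $x(\rho)=\Gamma^{-1}e/c_0$ has mean $\rho$ and variance $1/c_0$. Since $\ell(z)\le(\rho-z)^2$, its risk is at most $1/c_0$. By Lemma 2.1(a), every portfolio has worst-case risk at least

$$\pi\ell(u)=\frac{(y+d)_+^2}{c_0(y^2+\tau^2)},$$

which tends to $1/c_0$ as $y\to\infty$. □

**Remark 2.3.** Whenever (2.2) has a positive root, (2.3) says that $(x_y,\xi_y)$ is a saddle point. The investor could do no better even if told the distribution $\xi_y$ in advance.

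**Remark 2.4.** The optimal portfolios are unique. Any portfolio $x\ne x_y$ has $x^{\mathrm T}Rx>0$. Its return under $\xi_y$ is then a nondegenerate normal variable off $C$, so the second inequality in (2.3) is strict. At $y=0$ this applies to every portfolio, which shows that the infimum in (a) is not attained when $d\ge0$.

For $m=2$ and $d\le0$, let $y\to\infty$. The law of $x^{\mathrm T}\xi_y$ off $C$ tends to $N(x^{\mathrm T}\mu,\ x^{\mathrm T}\Gamma x-1/c_0)$. This adds a positive amount to the lower bound unless $x=\Gamma^{-1}e/c_0$.

**Remark 2.5.** The problem is posed in [4] for all $0\le m\le2$ and solved for integer $m$. The proof above also settles $0<m<2$. Equation (2.2) then has the positive root

$$y=\frac{\sqrt{d^2+m(2-m)\tau^2}-d}{2-m}.$$

With $\theta=m/2$, Bernoulli's inequality $(1+t)^\theta\le1+\theta t$ for $t\ge-1$ gives

$$\frac{\ell(x_y^{\mathrm T}\xi)}{\ell(u)}=\Big(1+\frac{Z-1}{\theta}\Big)_+^{2\theta}\le Z^2.$$

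Hence (2.3) holds, $x_y$ is optimal, and $v(RP_m)=\pi\,(mw/2)^m$.

**Remark 2.6.** The argument relies on the budget equation being the only constraint, since otherwise $x_y$ need not be feasible. For general constraints one should use the worst-case formulas for an arbitrary portfolio in [4, 9, 11].

### 2.3 Conditional Value-at-Risk and Value-at-Risk

Let $0<\beta<1$ and $\varepsilon=1-\beta$. For the loss $L=-x^{\mathrm T}\xi$, define

$$\mathrm{VaR}_\beta=\min\{\alpha\mid\mathrm{Prob}\{L\le\alpha\}\ge\beta\},\qquad \mathrm{CVaR}_\beta=\min_{\alpha\in\Re}\Big\{\alpha+\frac1\varepsilon\mathsf E[(L-\alpha)_+]\Big\}.$$

The second expression is that of Rockafellar and Uryasev [12], and it is the one used in the proof in [4]. Let $v(RV_\beta)$ and $v(RC_\beta)$ be the respective infima, over all portfolios, of the suprema over $\xi\sim(\mu,\Gamma)$.

**Theorem 2.7.** *Suppose that $\Gamma\succ0$, that $\mu$ is not a multiple of $e$, and that $0<\beta<1$. If $\varepsilon>p$, then $v(RC_\beta)=v(RV_\beta)=-\infty$. If $\varepsilon\le p$, then*

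$$v(RC_\beta)=v(RV_\beta)=y_\beta-\rho,\qquad\text{where}\quad y_\beta=\sqrt{\frac1{c_0}\Big(\frac1\varepsilon-\frac1p\Big)}.$$

*If $\varepsilon<p$, then $x\big(\rho+1/(b_0c_0y_\beta)\big)$ is optimal for both problems.*

The proof is given in Appendix A. The condition $\varepsilon\le p$ is equivalent to $\beta b_0/(1-\beta)\ge1$, and

$$y_\beta=\frac{\sqrt{b_0b_2-b_1^2}}{b_0}\sqrt{\frac{\beta b_0}{1-\beta}-1}.$$

So this is the CVaR solution of [4, Theorem 2.9]. The formulas there involve a division by zero at $\beta=1$, as does the portfolio formula at $\varepsilon=p$.

**Remark 2.8.** The preprint of [4] states a different VaR formula, which is incorrect. Take $\Gamma=I_2$, $\mu=(1,-1)^{\mathrm T}$ and $\beta=0.8$, so that $b_0=1/2$, $\rho=0$ and $p=1/3$. That formula gives $-\infty$. Under $\xi_0$, however, both assets return $0$ with probability $1/3>\varepsilon$, so every portfolio has nonnegative VaR. The correct value is $1$.

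The correction is consistent with known results. The worst-case VaR of a fixed portfolio was computed by El Ghaoui, Oks and Oustry [5], and its equality with the worst-case CVaR is due to Zymler, Kuhn and Rustem [15]; see also [8]. For background on the lower partial moments and on robust CVaR models, see [6] and [7], respectively.

## A Proof of Theorem 2.7

Since $\mathrm{Prob}\{L\ge\mathrm{VaR}_\beta\}\ge\varepsilon$, every $\alpha$ satisfies

$$\alpha+\frac1\varepsilon\mathsf E[(L-\alpha)_+]\ \ge\ \alpha+(\mathrm{VaR}_\beta-\alpha)_+\ \ge\ \mathrm{VaR}_\beta.$$

Thus $\mathrm{VaR}_\beta\le\mathrm{CVaR}_\beta$, and it suffices to bound CVaR from above and VaR from below.

*Upper bound.* For $y>0$, take the portfolio $x_y$ and $\alpha=-u-w/2$. Then $L-\alpha=w(Z-\tfrac12)$. From $(2Z-1)_+\le Z^2$ and Lemma 2.1(b), for every $\xi\sim(\mu,\Gamma)$,

$$\mathrm{CVaR}_\beta\ \le\ y-\rho-\frac w2\Big(1-\frac\pi\varepsilon\Big).$$

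If $\varepsilon<p$, choose $y=y_\beta$. Then $\pi=\varepsilon$, the bound is $y_\beta-\rho$, and $x_y$ is the stated portfolio. If $\varepsilon\ge p$, let $y\downarrow0$, so that $\pi\uparrow p$ and $w\to\infty$. For $\varepsilon=p$ the bound is at most $y-\rho$, which tends to $-\rho$. For $\varepsilon>p$ it tends to $-\infty$.

*Lower bound.* By definition, $\mathrm{Prob}\{L\ge c\}>\varepsilon$ implies $\mathrm{VaR}_\beta\ge c$.

If $\varepsilon<p$ and $0\le y<y_\beta$, then under $\xi_y$ every portfolio loses $y-\rho$ with probability at least $\pi>\varepsilon$. Letting $y\uparrow y_\beta$ gives $v(RV_\beta)\ge y_\beta-\rho$.

If $\varepsilon=p$, take $y=0$. Every portfolio loses $-\rho$ on $C$, which has probability $\varepsilon$. Since $e^{\mathrm T}\Gamma^{-1}g=0$, no portfolio lies in the kernel of $R$, so its loss off $C$ is a nondegenerate normal variable. Hence $\mathrm{Prob}\{L\ge-\rho\}>\varepsilon$, and $v(RV_\beta)\ge-\rho$. □
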